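# Counting the vertices of empirical density contour clusters – a divergence theorem for the excess mass

Claude

*Autonomous unpublished manuscript*

At a positive level, the convex set with maximal empirical excess mass is a polytope spanned by observations. We ask how many vertices it has. The main tool is an exact finite sample version of the divergence theorem, which shows that the facets can be large only if the overfitting is large. Let the density contour cluster be a convex body and let the level be regular. In the plane the expected number of vertices then lies between constant multiples of $n^{2/7}$ and $n^{1/3-b}$, where $b>0$ is an absolute constant. This is far more than the $n^{1/7}$ vertices which the accuracy of the estimator calls for, and polynomially less than the $n^{1/3}$ vertices of the convex hull of a uniform sample in a disc. In dimension $d\ge4$ the exact order is $n^{(d-1)/(d+1)}$, and for $d=3$ it is $n^{1/2}$ up to a logarithmic factor. The exact planar exponent remains open.

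*AMS subject classifications.* Primary 62G05; secondary 60D05, 62H30.

*Key words and phrases.* Excess mass, density contour cluster, random polytope, number of vertices, Efron's identity, affine length.

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. observations from a distribution $F$ on $\mathbf R^d$, $d\ge2$, with Lebesgue density $f$, and let $F_n$ be their empirical measure. Write $|C|$ for the volume of $C$ and $\mathbb C$ for the class of compact convex sets. For $\lambda>0$ put

$$H_\lambda(C)=F(C)-\lambda|C|,\qquad H_{n,\lambda}(C)=F_n(C)-\lambda|C|.$$

The maximum $E_n(\lambda)$ of $H_{n,\lambda}$ over $\mathbb C$ is the *empirical excess mass*. A maximizer $\Gamma_n=\Gamma_n(\lambda)$ is an *empirical generalized $\lambda$-cluster*, and it estimates the density contour cluster $\{f\ge\lambda\}$. The method is due to Hartigan (1987) and Müller and Sawitzki (1991). Polonik (1995) developed its general theory, in which the convex hull of the sample appears as the case $\lambda=0$.

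The most familiar statistic of a random convex hull is its number of vertices. Since $\Gamma_n$ is a polytope too, we ask for its number of vertices, $N_n$.

Call $\lambda$ a *regular level* if $f$ is bounded, $K=\{f\ge\lambda\}$ is a convex body, $f$ is $C^2$ with nonvanishing gradient near $\partial K$, and $|f-\lambda|$ is bounded away from zero outside every neighbourhood of $\partial K$. For a normal density all levels in $(0,\max f)$ are regular. At a regular level in the plane, two answers suggest themselves.

The first is $n^{1/7}$. The estimator converges at the rate $n^{-2/7}$ (Polonik (1995), Theorem 3.7), and a convex set is approximated by a $k$-gon with error $O(k^{-2})$. The same reasoning correctly predicts that isotonic regression has $O(n^{1/3})$ steps (Meyer and Woodroofe (2000)). The second is $n^{1/3}$, the order for the hull of a uniform sample in a smooth convex set (Rényi and Sulanke (1963)). After all, $\Gamma_n$ is the hull of the observations it contains.

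Both are wrong. We prove that at every regular level

$$n^{2/7}\ \lesssim\ \mathbf E N_n\ \lesssim\ n^{1/3-b}\qquad(d=2),$$

with an absolute constant $b>0$. For $d\ge4$, in contrast, $\mathbf EN_n\asymp n^{(d-1)/(d+1)}$, which is the order known for random hulls in smooth bodies (Bárány and Larman (1988)). Here $\lesssim$, $\gtrsim$ and $\asymp$ refer to large $n$ and hide constants not depending on $n$. The letter $c$ denotes such a positive constant and may change its value.

Section 2 gives a divergence theorem for $\Gamma_n$, valid for every sample size (Theorem 2.2). In Section 3 its mechanism is used to bound the size of the facets (Theorem 3.1). For example, at a regular level with positively curved contour in the plane, the cubes of the edge lengths sum to $O_P(n^{-4/7})$. The corresponding bound in mean cannot be improved (Theorem 3.3). Section 4 turns to $N_n$. The planar upper bound (Theorem 4.2) comes from a separate argument over many scales. It holds for all levels simultaneously and does not need convex contour clusters. All proofs are in Section 5.

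Finally we discuss related work. Results on $\Gamma_n$ have concerned its distance from the target: see the survey of Brunel (2018), and Berthet and Einmahl (2022) for limit laws in the cube root case. We know of no earlier study of its faces. Two ideas in Sections 2 and 3 have predecessors. Leaving out one observation is the device of Efron (1965), who related the vertices of the hull to the mass it misses. Differentiating the optimal value with respect to one observation was used on the line by Soloff, Xiang and Fithian (2024, Lemma 2) to control a local false discovery rate. Theorem 2.2 is a multivariate counterpart of their identity. What we exploit is a quadrature error in it which has no analogue on the line. Section 4 uses the subadditivity of affine length, a classical tool for random convex chains (Ambrus and Bárány (2009), Bates and Sen (2026)). There the extremal chains follow parabolas, whereas here optimality forbids parabolic behaviour at a fixed proportion of the scales considered.

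## 2. The empirical excess mass as a function of one observation

Fix $n$ and $\lambda>0$, and define

$$V(x_1,\dots,x_m)=\max_{I\subset\{1,\dots,m\}}\big(\#I-n\lambda\,|\mathrm{conv}\{x_i:i\in I\}|\big).$$

Then $V(X_1,\dots,X_n)=nE_n(\lambda)$. A maximizer of $H_{n,\lambda}$ with positive volume is the hull of the observations it contains, and almost surely its facets are simplices. For a facet $\sigma$ let $|\sigma|$ be its $(d-1)$-dimensional volume and $\nu_\sigma$ its outer unit normal. Put

$$p_i=\frac1d\sum_{\sigma\ni X_i}|\sigma|\,\nu_\sigma,$$

so that $p_i=0$ unless $X_i$ is a vertex. If all maximizers have volume zero, we let $\Gamma_n$ be the hull of the $\min(n,d)$ lexicographically smallest observations and regard it as having no facets.

Let $\Gamma'$ be the corresponding set for $X_1,\dots,X_{n-1}$, with the same penalty $n\lambda$. The gain from a new observation at $x$ is

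$$g(x)=V(X_1,\dots,X_{n-1},x)-V(X_1,\dots,X_{n-1}).$$

Clearly $0\le g\le1$, and $g=1$ on $\Gamma'$. We call $A=\{g>0\}\setminus\Gamma'$ the *pivotal set*. Write $p_n(x)$ for $p_n$ when $X_n=x$.

**Lemma 2.1:** *The following hold with probability 1.*

*(a) A maximizer of positive volume is the only maximizer. This applies to both $\Gamma_n$ and $\Gamma'$.*

*(b) The function $g$ is locally Lipschitz, and $\nabla g(x)=-n\lambda\,p_n(x)$ for Lebesgue almost all $x$.*

**Theorem 2.2:** *Suppose that $\mathbf E\|X_1\|^{d-1}<\infty$. Let $\xi$ be a Lipschitz vector field with compact support which vanishes on $\{f=0\}$. Then for all $n$ and all $\lambda>0$*

$$\mathbf E\sum_{i=1}^n\frac{\lambda}{f(X_i)}\langle\xi(X_i),p_i\rangle=\mathbf E\int g\,\operatorname{div}\xi\,dx.\tag{2.1}$$

**Remark:** The left side is the flux of $\lambda\xi/f$ through $\partial\Gamma_n$, computed on each facet by averaging over its vertices. The right side is the exact flux of $\xi$ through $\partial\Gamma'$ plus an integral over $A$. Now the vertex average of a strongly convex function exceeds its average over the facet by a multiple of the squared diameter. For a suitable $\xi$, the identity therefore forces the facets to be small when $A$ is small.

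## 3. The facets of the empirical generalized $\lambda$-clusters

**General assumptions:**

(A1) *There is a convex body $K$ with $C^2$ boundary such that $f>\lambda$ a.e. on $K$ and $f<\lambda$ a.e. outside $K$.*

(A2) *On a neighbourhood of $K$ the density is bounded and bounded away from zero.*

(A3) *If $d=2$, there is $\gamma\in(0,\infty]$ with $F\{|f-\lambda|<\eta\}=O(\eta^\gamma)$ as $\eta\to0$. For $\gamma=\infty$ this means that the left side vanishes for small $\eta$.*

Assumption (A3) is condition (3.5) of Polonik (1995). A regular level satisfies (A1)–(A3) with $\gamma=1$.

We measure the size of the facets and the amount of overfitting by

$$S_n=\sum_\sigma|\sigma|\,(\operatorname{diam}\sigma)^2,\qquad \beta_n=\mathbf E\,[F_n(\Gamma_n)-F(\Gamma_n)].$$

In the plane $S_n$ is the sum of the cubes of the edge lengths.

**Theorem 3.1:** *Assume (A1) and (A2).*

*(a) We have $\mathbf E\,N_n^{-2/(d-1)}\lesssim\beta_n+e^{-cn}$.*

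*(b) If $\partial K$ has positive Gauss curvature everywhere, then $\mathbf E\min(S_n,1)\lesssim\beta_n+e^{-cn}$.*

No continuity of $f$ is needed here. The quantity $\beta_n$ is controlled by standard empirical process bounds. Put

$$\rho_n=\begin{cases}n^{-2(1+\gamma)/(4+3\gamma)},&d=2,\\ n^{-1/2}\log n,&d=3,\\ n^{-2/(d+1)},&d\ge4,\end{cases}$$

where exponents at $\gamma=\infty$ are understood as limits.

**Proposition 3.2:** *Under (A1)–(A3) we have $\beta_n\lesssim\rho_n$.*

**Example:** For a bivariate normal density and $0<\lambda<\max f$ we get $S_n=O_P(n^{-4/7})$. In particular the longest edge is $O_P(n^{-4/21})$. A cap of $K$ whose depth is the statistical error $n^{-2/7}$ has width of order $n^{-1/7}$, so every edge is much shorter than such a cap.

The bound for $S_n$ is attained.

**Theorem 3.3:** *There are a rotationally symmetric unimodal density on $\mathbf R^2$ and a regular level for which*

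$$0<\limsup_{n\to\infty}\ n^{4/7}\,\mathbf E\min(S_n,1)<\infty.$$

## 4. The number of vertices

**Theorem 4.1:** *Under (A1)–(A3),*

$$\rho_n^{-(d-1)/2}\ \lesssim\ \mathbf EN_n\ \lesssim\ n^{(d-1)/(d+1)}.$$

*Moreover $P\big(N_n\le t\rho_n^{-(d-1)/2}\big)\lesssim t^{2/(d-1)}$, uniformly in $t>0$.*

In the plane the lower bound is $n^{(1+\gamma)/(4+3\gamma)}$. If $f$ jumps over the level, that is if $\gamma=\infty$, we recover the order $n^{1/3}$ of Rényi and Sulanke. Where the density is positive and Hölder continuous, this order is impossible. The next theorem does not use the general assumptions.

**Theorem 4.2:** *For every $\alpha\in(0,1]$ there is $b=b(\alpha)>0$ with the following property. Let $d=2$, and let $f$ be positive and Hölder continuous of order $\alpha$ on a neighbourhood of a compact set $U$. Then for large $n$, with probability at least $1-1/n$, every empirical generalized $\lambda$-cluster, at every level $\lambda>0$, has at most $n^{1/3-b}$ vertices in $U$.*

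**Corollary 4.3:** *At a regular level we have, with $b=b(1)$,*

$$\begin{aligned}n^{2/7}&\lesssim\mathbf EN_n\lesssim n^{1/3-b},&&d=2,\\ n^{1/2}/\log n&\lesssim\mathbf EN_n\lesssim n^{1/2},&&d=3,\\ &\phantom{{}\lesssim{}}\mathbf EN_n\asymp n^{(d-1)/(d+1)},&&d\ge4.\end{aligned}$$

**Remark:** The value of $b$ given by the proof is very small. We do not determine the planar exponent or prove that it exists, and the logarithmic gap for $d=3$ also remains. By Theorem 3.3, a better general lower bound in the plane cannot come from a better bound on the mean of $S_n$.

## 5. Proofs

We use three known bounds. Bárány (2001) proved that $k$ independent uniform points in a convex body $B\subset\mathbf R^d$ are in convex position with probability at most $(c_dk^{-2/(d-1)})^k$. Hence, if $f\le M$ on $B$, a union bound gives

$$P(\text{some }k\text{ observations in }B\text{ are in convex position})\le\big(e\,c_d\,nM|B|\,k^{-(d+1)/(d-1)}\big)^k.\tag{5.1}$$

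The convex subsets of a ball $B$ have metric entropy with inclusion $O(\varepsilon^{-(d-1)/2})$ for Lebesgue measure (Bronshtein (1976)). If $f$ is bounded on a convex body $B$, then Theorem 2.3 and Remark 2.4 of Han (2021) yield

$$\mathbf E\sup_{C\in\mathbb C,\,C\subset B}|F_n(C)-F(C)|\lesssim\rho_n\qquad(d\ge3).\tag{5.2}$$

For $d=2$, let $C_0$ and all members of a class $\mathbb D$ be convex subsets of a disc $B$, and let $f\le M$ on $C\,\Delta\,C_0$ for every $C\in\mathbb D$. If $Mn\ge1$ and $s\ge(Mn)^{-2/3}$, then

$$\Big\|\sup_{C\in\mathbb D,\ |C\Delta C_0|\le s}|(F_n-F)(C)-(F_n-F)(C_0)|\Big\|_{L^2}\le c_B\,(M/n)^{1/2}s^{1/4},\tag{5.3}$$

with $c_B$ depending only on $B$. Indeed, the $L^2(F)$ bracketing integral up to $(Ms)^{1/2}$ is $O(M^{1/2}s^{1/4})$. Lemma 3.4.2 of van der Vaart and Wellner (1996) gives the bound for the first moment, and their Theorem 2.14.5 extends it to the second.

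### Proofs of Section 2

**Proof of Lemma 2.1:** Consider configurations in general position. If $\#I>d$, the volume of $\mathrm{conv}\{x_i:i\in I\}$ is locally a smooth function of the points. Its gradient with respect to a vertex $x_i$ is $d^{-1}\sum_{\sigma\ni x_i}|\sigma|\nu_\sigma$, because a barycentric coordinate has mean $1/d$ on a facet. This gradient is nonzero, since it has positive inner product with $x_i-z$ for an interior point $z$.

Suppose that $I\ne I'$ are both optimal and $\#I>d$. If $\#I'\le d$, the second volume vanishes identically. Otherwise the two hulls differ, since an optimal index set contains all points in its hull. So one hull has a vertex whose index is missing from the other index set. In both cases the difference of the volumes has nonzero gradient. Such ties therefore lie in finitely many hypersurfaces, which proves (a).

Off these hypersurfaces, $V$ is locally either constant or given by one fixed $I$. Fubini's theorem gives the formula for $\nabla g$. Finally, $g$ is a maximum of finitely many locally Lipschitz functions. ❑

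**Proof of Theorem 2.2:** Each $\|p_i\|$ is at most the surface area of $\Gamma_n$, so the moment condition gives integrability. By symmetry and Lemma 2.1 the left side of (2.1) equals

$$n\lambda\,\mathbf E\int\langle\xi(x),p_n(x)\rangle\,dx=-\mathbf E\int\langle\xi,\nabla g\rangle\,dx.$$

Now integrate by parts. ❑

### Proofs of Section 3

Put the origin in the interior of $K$. Fix $\varepsilon\in(0,1/2)$ such that the bounds of (A2) hold on $(1+\varepsilon)K$, and let

$$\mathbb K=\{C\in\mathbb C:(1-\varepsilon)K\subset C\subset(1+\varepsilon)K\},\qquad G=\{\Gamma_n\in\mathbb K\}.$$

A convex set $C\notin\mathbb K$ differs from $K$ by a volume of at least $c$ inside $(1+\varepsilon)K$. For either it misses a halfspace through a point of $(1-\varepsilon)K$, or it contains the hull of $(1-\varepsilon)K$ and a boundary point of $(1+\varepsilon)K$. Since

$$H_\lambda(K)-H_\lambda(C)=\int_{C\Delta K}|f-\lambda|\,dx,\tag{5.4}$$

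(A1) gives $\delta_0>0$ such that this difference is at least $4\delta_0$ for all $C\notin\mathbb K$.

Let $G'=\{\sup_{C\in\mathbb C}|F_{n-1}(C)-F(C)|\le\delta_0\}$. The convex sets form a Glivenko–Cantelli class for $F$ (Rao (1962)), so the bounded differences inequality gives $1-P(G')\lesssim e^{-cn}$. On $G'$, for large $n$, the set $\Gamma'$ lies in $\mathbb K$, and so does every maximizer of $H_{n,\lambda}$, whatever the value of $X_n$. Thus $G'\subset G$, and on $G'$ the function $g$ vanishes outside $(1+\varepsilon)K$.

Let $\|\cdot\|_K$ be the gauge function of $K$, and define

$$\psi(x)=\|x\|_K^2-1,\qquad\Phi(C)=\int_C\operatorname{div}(\psi(x)x)\,dx,\qquad J=\sum_{i=1}^n\psi(X_i)\langle X_i,p_i\rangle-\Phi(\Gamma_n).$$

The function $\psi$ is convex and $C^1$. By (A1), $(f-\lambda)\psi\le0$ a.e.

**Lemma 5.1:** *On $G$ we have $N_n^{-2/(d-1)}\lesssim J$. If $\partial K$ has positive Gauss curvature everywhere, then also $S_n\lesssim J$ on $G$.*

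**Proof:** On a facet $\sigma$ the quantity $h_\sigma=\langle x,\nu_\sigma\rangle$ is constant, and $h_\sigma\ge c$. Let $l_\sigma$ be the affine function on $\sigma$ which agrees with $\psi$ at the vertices. Its mean over $\sigma$ is its mean over the vertices, so the divergence theorem gives

$$J=\sum_\sigma h_\sigma\int_\sigma(l_\sigma-\psi).$$

Each $l_\sigma-\psi$ is concave and nonnegative. Its mean is therefore at least $1/d$ times its maximum.

Choose a compact $\Sigma\subset\partial K$ with nonempty relative interior on which the Gauss curvature is positive. A small neighbourhood of a point farthest from the origin will do. If the curvature is positive everywhere, take $\Sigma=\partial K$. Let $\Sigma^+$ be the cone spanned by $\Sigma$. The Hessian of $\psi$ is at least $c$ times the identity within distance $c$ of $\Sigma^+\cap\partial\Gamma_n$.

A facet meeting $\Sigma^+$ contains a segment of length $\gtrsim\operatorname{diam}\sigma$ in this region. At its midpoint $l_\sigma-\psi\gtrsim(\operatorname{diam}\sigma)^2$. Hence

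$$\sum_{\sigma\cap\Sigma^+\ne\emptyset}|\sigma|(\operatorname{diam}\sigma)^2\lesssim J,$$

which proves the second assertion.

The facets in this sum have total area at least $c$. By Markov's inequality, half of that area belongs to facets of diameter $\lesssim J^{1/2}$. These are covered by $N_n$ balls of radius $\lesssim J^{1/2}$ centred at the vertices. A convex surface meets a ball in an area no larger than the surface area of the ball. So $1\lesssim N_nJ^{(d-1)/2}$. ❑

**Proof of Theorem 3.1:** By Lemma 5.1 it suffices to show that $\mathbf E[J;G]\lesssim\beta_n+e^{-cn}$. The event $G$ is symmetric in the observations, and each term of $J$ is bounded on $G$. Thus

$$\mathbf E[J;G]=\mathbf E\big[n\psi(X_n)\langle X_n,p_n\rangle-\Phi(\Gamma_n);\,G'\big]+O(e^{-cn}).\tag{5.5}$$

Condition on $X_1,\dots,X_{n-1}$ in $G'$. The origin lies in the cluster, so $\langle x,p_n(x)\rangle\ge0$. Using $(f-\lambda)\psi\le0$, Lemma 2.1(b) and integration by parts, we obtain

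$$\begin{aligned}n\int\psi(x)\langle x,p_n(x)\rangle f(x)\,dx&\le n\lambda\int\psi(x)\langle x,p_n(x)\rangle\,dx\\&=\int g\,\operatorname{div}(\psi(x)x)\,dx=\Phi(\Gamma')+O(F(A)).\end{aligned}\tag{5.6}$$

The last step uses $A\subset(1+\varepsilon)K$, where $f\ge c$.

Put $\omega=\mathbf E[F(A);G']=P(G',X_n\in A)$. If $X_n\notin A$, then either $X_n\in\Gamma'$ or $g(X_n)=0$. In both cases $\Gamma'$ remains optimal, so $\Gamma_n=\Gamma'$ almost surely on $G'$. Since $\Phi$ is bounded on $\mathbb K$, we get $\mathbf E[\Phi(\Gamma')-\Phi(\Gamma_n);G']\lesssim\omega$. Together with (5.5) and (5.6) this gives

$$\mathbf E[J;G]\lesssim\omega+e^{-cn}.$$

If $X_n\in A$, then every maximizer contains $X_n$. So on $G'$, almost surely, $X_n\in\Gamma_n$ if and only if $X_n\in\Gamma'\cup A$. By symmetry,

$$\begin{aligned}\beta_n&=P(X_n\in\Gamma_n)-\mathbf EF(\Gamma_n)\\&=\omega+\mathbf E[F(\Gamma')-F(\Gamma_n);\,G',X_n\in A]+O(e^{-cn})\\&\ge F((1-\varepsilon)K)\,\omega-O(e^{-cn}).\end{aligned}$$

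Hence $\omega\lesssim\beta_n+e^{-cn}$. ❑

Write $Z(C)=(F_n-F)(C)-(F_n-F)(K)$. Theorem 3.3 will need the dependence on $M$ in the next bound.

**Lemma 5.2:** *Let $d=2$ and $Mn\ge1$. Suppose that all $C\in\mathbb K$ lie in a disc $B$ and satisfy*

$$f\le M\ \text{ on }C\Delta K,\qquad H_\lambda(K)-H_\lambda(C)\ge c_1M|C\Delta K|^{1+1/\gamma}.$$

*Then $\mathbf E[Z(\Gamma_n);G]\le c_2M(Mn)^{-2(1+\gamma)/(4+3\gamma)}$, where $c_2$ depends only on $B$ and $c_1$.*

**Proof:** Put $s=(Mn)^{-2\gamma/(4+3\gamma)}$ and $\rho=Ms^{1+1/\gamma}=(M/n)^{1/2}s^{1/4}$. Let $t(C)=|C\Delta K|/s$ and

$$Y=\sup_{C\in\mathbb K}\frac{|Z(C)|}{\rho\,\max(1,t(C))^{1/2}}.$$

Applying (5.3) with $2^ks$ in place of $s$ gives $\|Y\|_{L^2}\le c_B\sum_{k\ge0}2^{k/4-(k-1)/2}$.

On $G$ put $z=Z(\Gamma_n)/\rho$ and $t=t(\Gamma_n)$. From $H_{n,\lambda}(\Gamma_n)\ge H_{n,\lambda}(K)$ we get $z\ge c_1t^{1+1/\gamma}$. If $t\le1$, then $z\le Y$. Otherwise $t\le z/c_1$, and so $z\le Y(z/c_1)^{1/2}$. In either case $z\le Y+Y^2/c_1$. ❑

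**Proof of Proposition 3.2:** We have $\beta_n=\mathbf EZ(\Gamma_n)=\mathbf E[Z(\Gamma_n);G]+O(e^{-cn})$. For $d\ge3$ apply (5.2) with $B=(1+\varepsilon)K$.

Let $d=2$ and $D\subset(1+\varepsilon)K$. By (A2) and (A3), $|f-\lambda|\ge c|D|^{1/\gamma}$ on at least half of $D$. In view of (5.4), Lemma 5.2 applies. ❑

**Proof of Theorem 3.3:** We compress the sample towards the contour. The derivative of the excess mass along this deformation is a quadrature error of the same kind as $J$.

Let $K$ be the unit disc, so that $\psi(x)=\|x\|^2-1$. Let $r_0\ge2$ be a constant chosen below, and put $\lambda_1=1/(10r_0)$. For $1\le r\le r_0$ let $\lambda_r=r\lambda_1$ and

$$f_r=\lambda_r(1-r\psi)\quad\text{on the annulus }A_r=\{|\psi|\le1/(2r)\}.$$

The annulus has mass $\pi\lambda_1$. Spread the remaining mass uniformly over the inner disc. The density there exceeds $1/4>3\lambda_r/2$. So $f_r$ is unimodal, and $\lambda_r$ is a regular level with contour cluster $K$.

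Choose $\varepsilon$ so small that the boundaries of all sets in $\mathbb K$ lie in the interior of $A_{r_0}$. The constants in the preceding proofs are then uniform in $r$. For the bound on $1-P(G')$ this follows from (5.3) with $C_0=\emptyset$. As $S_n$ is bounded for these densities,

$$\sup_{1\le r\le r_0}\mathbf E_rS_n\lesssim n^{-4/7}.\tag{5.7}$$

Let $T_r$ be the map which preserves polar angles, divides $\psi$ by $r$ on $A_1$, and dilates the inner disc of $f_1$ onto that of $f_r$. It carries $f_1$ to $f_r$. For a sample from $f_1$ define

$$\Lambda(r)=\max_I\Big\{\frac{\#I}{n}-r\lambda_1\big(|\mathrm{conv}\{T_rX_i:i\in I\}|-\pi\big)\Big\}-F_n(K).$$

This is $E_n(\lambda_r)-H_{n,\lambda_r}(K)$ for the transformed sample. It is Lipschitz in $r$, with a deterministic constant.

A point $x\in A_r$ moves with velocity $-\chi(x)x/r$, where $\chi(x)=(1-\|x\|^{-2})/2$. Moreover $\int_{\partial C}\chi\langle x,\nu\rangle=|C|-\pi$ for $C\in\mathbb K$. For fixed $r$, in the notation of the transformed sample, we thus have almost surely on $G$

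$$\Lambda'(r)=\lambda_1\Big(\sum_i\chi(X_i)\langle X_i,p_i\rangle-\int_{\partial\Gamma_n}\chi\langle x,\nu\rangle\Big)\lesssim S_n.$$

The last step is the error bound for the trapezoidal rule on each edge. Consequently

$$\mathbf E\Lambda(r_0)-\mathbf E\Lambda(1)\lesssim\int_1^{r_0}\mathbf E_rS_n\,dr+e^{-cn}.\tag{5.8}$$

The constants $c_2,\dots,c_6$ below are absolute. Since $\int_D|\psi|\ge|D|^2/(4\pi)$, Lemma 5.2 applies to $f_1$ with $M=2\lambda_1$, $\gamma=1$ and $c_1=1/(8\pi)$. As $\Lambda(1)\le Z(\Gamma_n)$, we get

$$\mathbf E\Lambda(1)\le c_2\lambda_1^{3/7}n^{-4/7}\quad\text{for large }n.$$

For a lower bound at $r=r_0$, let $D_1,\dots,D_m$ be the caps cut from $K$ by an inscribed regular $m$-gon. Removing any collection of them leaves a convex set. Each cap has area of order $m^{-3}$, and $|\psi|=O(m^{-2})$ on it. For $m$ of order $n^{1/7}$ and large $n$, the normal approximation to the binomial gives

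$$\mathbf E\Lambda(r)\ge m\,\mathbf E_r\big(\lambda_r|D_1|-F_n(D_1)\big)_+\ge m\Big(c_3\big(\lambda_rm^{-3}/n\big)^{1/2}-c_4\,r\lambda_rm^{-5}\Big).$$

Take $m=\lceil c_5(r^2n\lambda_r)^{1/7}\rceil$ with $c_5$ large. Then $\mathbf E\Lambda(r_0)\ge c_6r_0^{2/7}\lambda_1^{3/7}n^{-4/7}$.

Now fix $r_0$ with $c_6r_0^{2/7}\ge2c_2$. By (5.8), $\int_1^{r_0}\mathbf E_rS_n\,dr\gtrsim n^{-4/7}$. By (5.7) and dominated convergence, $n^{4/7}\mathbf E_rS_n$ cannot tend to zero for every $r$. Since $S_n$ is bounded, the same holds with $\min(S_n,1)$ in place of $S_n$. ❑

### Proofs of Section 4

**Proof of Theorem 4.1:** Theorem 3.1(a) and Proposition 3.2 give $\mathbf EN_n^{-2/(d-1)}\lesssim\rho_n$. The two lower bounds follow by the inequalities of Jensen and Markov.

For the upper bound use (5.1) with $B=(1+\varepsilon)K$ and $k$ a large multiple of $n^{(d-1)/(d+1)}$. It shows that $P(N_n\ge k)\lesssim2^{-k}+e^{-cn}$, and always $N_n\le n$. ❑

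For Theorem 4.2 we first show that a given parabolic arc is, with probability bounded away from zero, unusable for clusters at every level.

Let $B=[-3,3]\times[-1,10]$ and $0<\delta\le1/3$. Let $\mathcal V_\delta$ be the set of convex functions $v$ on $[-3,3]$ with $|v(x)-x^2|\le\delta$. For such a function put $\hat v=\max(v,1)$, and let $\check v$ be the largest convex function with $\check v\le v$ and $\check v(0)\le-1$. Note that $\check v\ge-1$.

Both functions agree with $v$ for $2\le|x|<3$. For $\check v$ this holds because a supporting line of $v$ at $x\ge2$ takes at $0$ a value at most $2v(1)-v(2)\le-1$, and likewise for $x\le-2$. Define a cap and a tent by

$$D(v)=\{(x,y)\in B:v(x)\le y<\hat v(x)\},\qquad D'(v)=\{(x,y)\in B:\check v(x)\le y<v(x)\}.$$

Call a point configuration in $B$, with counting measure $\Pi$, *blocking* if

$$\frac{\Pi(D(v))}{|D(v)|}<\frac{\Pi(D'(v))}{|D'(v)|}\qquad\text{for all }v\in\mathcal V_\delta.\tag{5.9}$$

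Suppose that the graph of some $v\in\mathcal V_\delta$ is part of the lower boundary of a cluster. Removing $D(v)$ or adding $D'(v)$ preserves convexity. Optimality makes the left side of (5.9) at least the penalty per unit area, and the right side at most that penalty. So the configuration is not blocking. This conclusion is unaffected by affine changes of coordinates.

**Lemma 5.3:** *There are absolute constants $\delta,p>0$ such that a homogeneous Poisson process on $B$ of sufficiently large intensity $\mu$ is blocking with probability at least $2p$.*

**Proof:** Put $W(C)=\Pi(C)-\mu|C|$ and $q(x)=x^2$. The sets $D(q)$ and $D'(q)$ are disjoint and have positive area. As $\mu\to\infty$, the probability that

$$W(D(q))<-\mu^{1/2}\quad\text{and}\quad W(D'(q))>\mu^{1/2}$$

therefore tends to a positive number, which we call $4p$.

The functions $v,\hat v,\check v$ are uniformly within $\delta$ of $q,\hat q,\check q$, respectively. Their epigraphs in $B$ are convex sets $C$ with $|C\Delta C_0|\le6\delta$, where $C_0$ is the corresponding one of three fixed epigraphs. Condition on $\Pi(B)$ and apply (5.3). The fluctuation of $\Pi(B)$ adds $O(\delta\mu^{1/2})$, so for large $\mu$ the supremum of $|W(C)-W(C_0)|$ has mean $O(\delta^{1/4}\mu^{1/2})$.

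For small $\delta$, all three suprema are thus below $\mu^{1/2}/2$ with probability at least $1-p$. The cap and the tent are differences of these epigraphs. Hence, with probability at least $2p$, we have $W(D(v))<0<W(D'(v))$ for all $v$. This implies (5.9). ❑

**Proof of Theorem 4.2:** Let $U'$ be a compact neighbourhood of $U$ on which $f$ is positive and Hölder continuous. We may ignore clusters of area zero. The boundary of any other cluster is covered by four arcs, according to the direction of the outer normal. By rotation it suffices to treat the arc formed by the lower edges with slopes in $[-1,1]$. It is the graph of a convex function $u$, which we extend linearly to $\mathbf R$. Let $u'$ be the right derivative.

With $\delta$ and $p$ from Lemma 5.3, put

$$a=\alpha/30,\qquad Q=\lceil432/\delta\rceil R^2,\qquad\eta=2/Q,$$

where the integer $R$ is so large that $p(R-1)a\ge16\log Q$. These constants depend only on $\alpha$. Let

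$$L=\lfloor a\log n/\log Q\rfloor,\qquad\ell_j=n^{-1/3+2a}Q^{-j},\quad0\le j\le L,$$

so that $\ell_L\ge n^{-1/3+a}$. The intervals of generation $j$ are $[k\ell_j,(k+1)\ell_j]$, $k\in\mathbf Z$. We consider only the intervals of generation $0$ over which the arc meets $U$, and their descendants. In each generation their total length is bounded.

*Step 1: Loss of affine length.* For $I=[x_0,x_0+\ell]$ define

$$\theta(I)=u'(x_0+\ell)-u'(x_0),\qquad\kappa(I)=\theta(I)/\ell,\qquad w(I)=\ell\,\kappa(I)^{1/3}.$$

Call $I$ *round* if $|u'(x)-u'(x_0)-\kappa(I)(x-x_0)|\le\eta\,\theta(I)$ on $I$.

If $\theta(I)>0$, let $\pi_1,\dots,\pi_Q$ be the shares of $\theta(I)$ carried by the children $I'$ of $I$. Let $\tau=\frac12\sum_k|\pi_k-1/Q|$. By Jensen's inequality and the usual comparison of Hellinger affinity with total variation,

$$\frac{\sum_{I'}w(I')}{w(I)}=\frac1Q\sum_k(Q\pi_k)^{1/3}\le\Big(\sum_k(\pi_k/Q)^{1/2}\Big)^{2/3}\le(1-\tau^2)^{1/3}.$$

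If $\tau\le1/Q$, then $I$ is round, by monotonicity of $u'$. So subdivision never increases the total weight, and subdividing an interval which is not round multiplies its weight by at most $(1-Q^{-2})^{1/3}$.

Call a chain $I_0\supset\dots\supset I_L$ of successive generations *admissible* if $I_0$ contains no endpoint of the domain of the arc and $n^{-a}\le\kappa(I_j)\le n^a$ for all $j$. Steps 2 and 3 prove:

(5.10) *With probability at least $1-n^{-2}$, no cluster has an admissible chain in which $L/2$ or more of $I_0,\dots,I_{L-1}$ are round.*

*Step 2: Coding a chain.* The code of a chain violating (5.10) consists of:

- the interval $I_L$, with left endpoint $x_*$;
- numbers $y_*,s_*\in n^{-1}\mathbf Z$ within $1/n$ of $u(x_*)$ and $u'(x_*)$;
- the integers $k_j=\lceil\log\kappa(I_j)/\log(1+\eta)\rceil$, $j<L$;
- the set of $j<L$ for which $I_j$ is round.

The point $(x_*,y_*)$ is within $O(\ell_0)$ of $U$, and $|s_*|\le2$. So the first two items allow at most $n^3$ choices.

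Put $m=\lceil\log Q/\log(1+\eta)\rceil\le Q^2$. We have $|k_j|\le(L+1)m$. Also $k_{j+1}\le k_j+m$, because $\kappa(I_{j+1})\le Q\kappa(I_j)$. Thus $k_j-jm$ is a nonincreasing sequence in a fixed set of at most $4Lm$ integers. There are at most $\binom{4Lm+L}{L}\le(5em)^L$ such sequences. Altogether, the number of codes obeying these restrictions is at most

$$n^3(10em)^L\le n^3Q^{3L}\le n^4.$$

Put $z_j=(1+\eta)^{k_j}$, which lies in $[n^{-a},2n^a]$. The code determines the parabolas

$$q_j(x)=y_*+s_*(x-x_*)+z_j(x-x_*)^2/2.$$

If $I_j$ is round, then $|u'(x)-u'(x_*)-\kappa(I_j)(x-x_*)|\le2\eta z_j\ell_j$ on $I_j$. Integration gives

$$|u-q_j|\le\tfrac52\eta z_j\ell_j^2+2/n\le3\eta z_j\ell_j^2\quad\text{on }I_j.\tag{5.11}$$

*Step 3: Testing a code.* For each $j$ declared round, divide $I_j$ into $R$ equal parts and discard the part containing $I_{j+1}$. There is such a part because $R$ divides $Q$. This leaves at least $(R-1)L/2$ test intervals in all. They have disjoint interiors, since all later test intervals lie in the discarded part.

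Consider a test interval in $I_j$, with midpoint $x_1$ and length $6h=\ell_j/R$. Let $l$ be the tangent of $q_j$ at $x_1$. The affine map

$$(x,y)\mapsto\Big(\frac{x-x_1}{h},\ \frac{2(y-l(x))}{z_jh^2}\Big)$$

takes $q_j$ to the parabola $x^2$. By (5.11) it takes $u$ to a function within $216\eta R^2\le\delta$ of that parabola on $[-3,3]$. Call the preimage of $B$ a test box. If a cluster realizes the code, then none of its test boxes is blocking.

Now replace the sample by a Poisson process of intensity $nf$. A test box has diameter $O(\ell_0)$ and lies in $U'$. In the new coordinates its intensity is at least

$$c\,nz_j\ell_j^3\ge c\,n^{2a}\to\infty.$$

Split the process in the box into a homogeneous one with the minimal intensity and a remainder. The expected number of points in the remainder is

$$\lesssim nz_j\ell_j^3\,\ell_0^\alpha\lesssim n^{7a-\alpha(1/3-2a)}\le n^{-a}\to0.$$

By Lemma 5.3, each test box is blocking with probability at least $p$. The boxes of one code have disjoint interiors, so these events are independent. The probability that none occurs is at most $e^{-p(R-1)L/2}\le n^{-7}$.

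Summing over the codes gives $n^{-3}$. Conditioning the Poisson process to have exactly $n$ points costs a factor $O(n^{1/2})$. This proves (5.10).

*Step 4: The total weight.* Work on the event in (5.10). By Hölder's inequality and $\sum\theta(I)\le2$, the total weight of generation $0$ is bounded. By Step 1, the intervals of generation $L$ with admissible chains have total weight $\lesssim(1-Q^{-2})^{L/6}$.

Every other interval of generation $L$ lies in a first interval at which admissibility fails. These first intervals have disjoint interiors and are of three kinds.

- At most four contain an endpoint of the domain of the arc. Their weight is $O(\ell_0^{2/3})$.
- Those with $\kappa<n^{-a}$ have total weight $\lesssim n^{-a/3}$.
- Those with $\kappa>n^a$ have total weight at most $2n^{-2a/3}$, since $w=\theta\kappa^{-2/3}$.

With $b=a/(12Q^2\log Q)$ we conclude that

$$\sum_{I\text{ of generation }L}w(I)\lesssim n^{-2b}.\tag{5.12}$$

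*Step 5: Counting the vertices.* Let $I$ be of generation $L$, and define $x_*,y_*,s_*$ as in Step 2. Let $H$ be the smallest number of the form $2^k/n$ which exceeds $\ell_L\theta(I)+2/n$. The graph of $u$ over $I$ lies in the parallelogram

$$\{(x,y):x\in I,\ |y-y_*-s_*(x-x_*)|\le H\},$$

whose area is $\lesssim w(I)^3+1/n$.

At most $n^4$ parallelograms $B'$ can arise, and all lie in $U'$. Apply (5.1) to each, with $k$ a large multiple of $(n|B'|)^{1/3}+\log n$. With probability at least $1-n^{-2}$, none of them contains that many observations in convex position. By (5.12), the number of vertices of the arc in $U$ is then

$$\lesssim n^{1/3}\sum_Iw(I)+\ell_L^{-1}\log n\lesssim n^{1/3-2b}+n^{1/3-a}\log n=o(n^{1/3-b}).$$

The exceptional events do not depend on $\lambda$. Adding the four arcs completes the proof. ❑

**Proof of Corollary 4.3:** All bounds except the planar upper bound are Theorem 4.1 with $\gamma=1$. For that one, choose $\varepsilon$ so small that $f$ is positive and Lipschitz near the closure $U$ of $(1+\varepsilon)K\setminus(1-\varepsilon)K$. On $G$ all vertices lie in $U$. Now use Theorem 4.2 with $\alpha=1$, together with $N_n\le n$. ❑
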